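# INSTRUMENTAL VARIABLES CONFIDENCE SETS UNDER MARGINAL MOMENT CONDITIONS: HOW FAR THE ℓ∞-NORM CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets in a linear model with $L$ instruments. Coverage is required whenever each product of an instrument and the error has mean zero and a standardized moment of order $p\in(2,4]$ below a given constant, which exceeds its Gaussian value. Gautier, Rose, and Tsybakov build such sets from the $\ell_\infty$-norm of the moments, which they resolve at the scale $\sqrt{\ln(L)/n}$. We show that no procedure resolves them below the scale $n^{-(1-1/p)}$ at any Gaussian design. For one regressor, $L$ polynomial in $n$, and Gaussian designs with nearly uncorrelated instruments, the strongest symmetric norm that can replace the $\ell_\infty$-norm is, up to constants,
$$\|\mu\|_*=\sup_{d=2,4,6,\dots}\frac{|\mu|_d}{\max\left(\sqrt{d/n}\,L^{1/(2d)},\ n^{-(1-1/p)}L^{1/d}\right)}.$$
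Every even order matters for some $L$. With equally weak instruments, bounded sets require a concentration parameter of order $\max(\sqrt L,\,Ln^{2/p-1})$ rather than $\sqrt L$. With $K$ regressors and sparsity $s$, the characterization holds along each fixed direction. For i.i.d. data and $s\ln(KLn)\le\sqrt n$, the upper bound holds in all directions at once up to a factor $(s\ln(KLn))^{1-1/p}$.

## 1. Introduction

We consider confidence sets for $\beta\in\mathbb R^K$ in the model
$$y_i=x_i^\top\beta+u_i,\qquad i=1,\dots,n;\tag{1.1}$$
$$\mathbb E[z_iu_i]=0;\tag{1.2}$$
$$\mathbb E\left[|Z_lU|^p\right]\le\gamma\,\mathbb E\left[(Z_lU)^2\right]^{p/2}<\infty,\qquad l=1,\dots,L.\tag{1.3}$$
The vectors $z_iu_i\in\mathbb R^L$ are independent, $p\in(2,4]$ and $\gamma$ are given, and $\beta$ has at most $s$ nonzero entries, where $s=K$ is allowed. Nothing is assumed about heteroscedasticity, the dependence between instruments, or their relevance. This covers Scenario 2 ($p=4$) and Scenario 4 ($p\le3$) of Gautier, Rose, and Tsybakov (2018), henceforth GRT.

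GRT measure departures from (1.2) by the $\ell_\infty$-norm of self-normalized sample moments. Let $\Psi=\mathbb E[ZX^\top]$ for standardized variables, and let $\sigma$ be the standard deviation of the error. In population terms, and up to constants and logarithms of $K$, their error bounds rest on the inequality
$$\frac{|\Psi\Delta|_\infty}{r}\le\sigma+|\Delta|_1,\qquad r=\sqrt{\frac{\ln L}{n}},\tag{1.4}$$
where $\Delta$ is the error (see their (4.3) and Proposition 6.1). Their sensitivities turn (1.4) into bounds on $\Delta$. The left-hand side only registers the best instrument. We ask what can be put in its place without losing coverage under (1.1)–(1.3).

The $\ell_\infty$-norm is also used by Belloni, Chen, Chernozhukov, and Hansen (2012) and Gautier and Rose (2022). Under stronger assumptions, weak instruments can be pooled. Mikusheva and Sun (2022) treat the instruments as fixed, with centered errors and $L$ at most a fraction of $n$. They show that consistent tests exist exactly when the concentration parameter is large relative to $\sqrt L$. This corresponds to the dense part of the Gaussian detection boundary (see Ingster and Suslina (2003)). Kock and Preinerstorfer (2023, 2024) show that combining all $\ell_q$-norms gives more power than the $\ell_2$- and $\ell_\infty$-norms alone. They work in the Gaussian sequence model, or under eigenvalue bounds and a Gaussian approximation for the whole vector of moments. Condition (1.3) restricts one moment at a time, and we find that this changes the attainable rates.

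Our first result holds at every Gaussian design. No confidence set can reliably exclude a value at which all standardized moments are below a small multiple of $n^{-(1-1/p)}$, however many instruments there are. Hence $r$ cannot be improved by more than a factor of order $n^{1/2-1/p}\sqrt{\ln L}$.

Our main result determines what can be gained between these two scales. We take $L$ polynomial in $n$ and evaluate accuracy at Gaussian designs with nearly uncorrelated instruments, one direction $\Delta$ at a time. Then $\|\cdot\|_*$ is, up to constants, the largest norm invariant under permutations and sign changes that can replace $|\cdot|_\infty/r$. The lower bound applies to every profile of instrument strengths, read as a guaranteed minimum. The matching confidence set has finite sample coverage under (1.1)–(1.3) and explicit critical values. The threshold for bounded confidence sets passes through one regime for each even integer as $L$ grows.

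Several ingredients are borrowed. Hiding a shift of the mean in a rare event goes back to Bahadur and Savage (1956), and a quantitative form is in Devroye, Lerasle, Lugosi, and Oliveira (2016). Wang, Oliveira, and Gouleakis (2026) obtain a related floor for Euclidean mean testing under truncation. The passage to unbounded sets follows Dufour (1997). We use moment matching as in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Its closest use is in tolerant testing (Ingster (2001); Kania, Manole, Wasserman, and Balakrishnan (2025)), where the null and the alternative are described by the same $\ell_q$-norm. Our U-statistics are those of Chen and Qin (2010) for order two and of He, Xu, Wu, and Pan (2021) for higher orders. The preprint arXiv:2612.46431 calibrates growing orders jointly with a maximum, under a moment equivalence condition on the joint distribution. What is new here is the norm $\|\cdot\|_*$, its optimality, and a calibration that needs only (1.3).

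All proofs are in the appendix.

## 2. Preliminaries

**2.1. Notations.** We write $[n]\triangleq\{1,\dots,n\}$. As in GRT, $\mathbb E_n[R]$ and $\mathbb E[R]$ are the averages over $i\in[n]$ of $r_i$ and $\mathbb E[r_i]$. The $\ell_q$-norm $|\cdot|_q$ is taken entrywise for matrices, and $\|\cdot\|_q$ is the $L^q$-norm of a random variable. The symbol $\circ$ is the entrywise product and $\mu^j$ is the entrywise power of a vector. The support of $b$ is $J(b)$, $e_1$ is the first canonical vector, $a_+\triangleq\max(a,0)$, and $a/0\triangleq\infty$ for $a>0$. We set
$$g_i(b)\triangleq z_i(y_i-x_i^\top b),\qquad \epsilon_n\triangleq n^{-(1-1/p)},\qquad \tau\triangleq\sqrt n\,\epsilon_n,\qquad r\triangleq\sqrt{\ln(L)/n}.$$

The letter $d$ always denotes a positive even integer. Throughout, $L\ge3$, $s\in[K]$, $\alpha,\eta\in(0,1)$, and $\gamma>\gamma_p\triangleq(\mathbb E|\mathcal N(0,1)|^p)^2$. For example, $\gamma_4=9$. The positive constants $c$, $C$, $n_0$ may change from line to line. They depend only on $p,\gamma,\alpha,\eta$ and, in statements where it appears, on $A$.

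**2.2. Honesty.** For a distribution $\mathbb P$ of the sample, $\mathcal B_s(\mathbb P)$ is the set of $b$ with $|J(b)|\le s$ such that the vectors $g_i(b)$ are independent and (1.2)–(1.3) hold with $u_i=y_i-x_i^\top b$. A confidence set $\widehat S$ is *honest* if
$$\mathbb P\big(b\in\widehat S\big)\ge1-\alpha\quad\text{for all }\mathbb P\text{ and all }b\in\mathcal B_s(\mathbb P).\tag{2.1}$$
Our lower bounds use (2.1) only for i.i.d. data. They apply to sets with uniform asymptotic coverage after adding the coverage error to $\alpha$.

**2.3. Gaussian Designs.** Coverage is always required over the whole class in (2.1), but we evaluate accuracy at well-behaved distributions. A *Gaussian design* is a centered Gaussian distribution $Q$ of one observation, together with $\beta$ such that $|J(\beta)|\le s$, (1.2) holds, and $\sigma^2\triangleq\mathbb E[U^2]>0$. We normalize the instruments so that $\mathbb E[Z_l^2]\ge1$. The sample has distribution $Q^n$. We write
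$$\Psi\triangleq\mathbb E[ZX^\top],\qquad\sigma(\Delta)\triangleq\|X^\top\Delta\|_2 .$$
For standardized regressors, $\sigma(\Delta)\le|\Delta|_1$. The class $\mathcal Q$ consists of the Gaussian designs with
$$\left|\mathbb E[ZZ^\top]-I_L\right|_\infty\le n^{-1/2}.$$
It places no further restriction on the regressors or on their endogeneity.

**2.4. The Norm.** Define
$$\rho_d\triangleq\max\left(\sqrt{d/n}\,L^{1/(2d)},\ \epsilon_nL^{1/d}\right),\qquad\|\mu\|_*\triangleq\sup_d\frac{|\mu|_d}{\rho_d}.$$
Since $dL^{1/d}\ge e\ln L$, we have $\rho_d\ge r$ for all $d$. For the even integer in $(\ln L,\ln L+2]$, we have $\rho_d\le3r$. Therefore
$$\frac{|\mu|_\infty}{3r}\le\|\mu\|_*\le\frac{|\mu|_\infty}{\epsilon_n}.\tag{2.2}$$

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We say that $\theta$ *dominates* $\pi$ if, for every $j$, the $j$th largest of the $|\theta_l|$ is at least the $j$th largest of the $|\pi_l|$. Symmetric norms are nondecreasing for this order.

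## 3. Lower Bounds

**3.1. A Bound at Every Design.** We begin with a consequence of the Bahadur–Savage argument.

**Theorem 3.1.** *Let $\gamma_0<\gamma$. There is $c>0$, depending also on $\gamma_0$, with the following property. Let $Q$ be any distribution of one observation, and let $b$ satisfy $|J(b)|\le s$ and, under $Q$, for all $l\in[L]$,*
$$\|g_l(b)\|_p^p\le\gamma_0\|g_l(b)\|_2^p<\infty,\qquad|\mathbb E[g_l(b)]|\le c\,\epsilon_n\|g_l(b)\|_2 .$$
*Then every honest set satisfies $Q^n(b\in\widehat S)\ge1-\alpha-\eta$.*

**Corollary 3.1.** *For every honest set, every Gaussian design, and every $\Delta$ with $|J(\beta)\cup J(\Delta)|\le s$, with probability at least $1-\alpha-\eta$,*
$$\sup\left\{|t|:\ \beta+t\Delta\in\widehat S\right\}\ge\frac{c\,\epsilon_n\sigma}{\left(|\Psi\Delta|_\infty-c\,\epsilon_n\sigma(\Delta)\right)_+}.\tag{3.1}$$

The right-hand side has the shape of the upper bounds in GRT, with $\epsilon_n$ in place of $r$. Thus $|\Psi\Delta|_\infty$, on which their sensitivities are built, limits every procedure.

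For example, take $K=1$ and $L$ orthonormal instruments, each with correlation $(2L)^{-1/2}$ with a standardized regressor. The first stage $R^2$ is $1/2$, yet the radius of every honest set is at least of order $\sigma\epsilon_n\sqrt L$. Inference at the rate $n^{-1/2}$ is impossible once $L/n^{1-2/p}\to\infty$. The critical number of instruments is $\sqrt n$ for $p=4$ and $n^{1/3}$ for $p=3$.

**3.2. A Bound for Every Profile of Strengths.** Instruments whose correlation with the regressor is much larger than $\epsilon_n$ can also be unusable. For $\theta\in\mathbb R^L$, let $Q_\theta$ be the design
$$y=u,\qquad z=\theta x_1+\zeta,\qquad(x,u,\zeta)\sim\mathcal N(0,I_{K+1+L}).$$
It has $\beta=0$, $\sigma=\sigma(e_1)=1$, and $\Psi e_1=\theta$.

**Theorem 3.2.** *Assume $\ln L\le\sqrt n$. For every $\pi\in\mathbb R^L$ with $\|\pi\|_*\le c$ and every honest set, there is $\theta$ which dominates $\pi$ and is such that $Q_\theta\in\mathcal Q$ and*
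$$Q_\theta^n\left(\sup\{t:\ te_1\in\widehat S\}=\infty\right)\ge1-\alpha-\eta .$$

The proof places the large entries of $\pi$ among many small ones. It then constructs a random first stage whose entries are all below a small multiple of $\epsilon_n$ and have the same moments up to a suitable order. The two models cannot be told apart, and Theorem 3.1 applies to the second.

## 4. Confidence Sets Based on All Even Powers

**4.1. Definition and Coverage.** Let $\widehat G(b)\triangleq\mathbb E_n[g(b)g(b)^\top]$ and
$$T_d(b)\triangleq\binom nd^{-1}\sum_{I\subseteq[n],\,|I|=d}\ \sum_{l=1}^L\ \prod_{i\in I}g_{li}(b),$$
$$V_d(b)\triangleq\sum_{l,l'}\widehat G_{ll'}(b)^d+\left(\frac{128\gamma d^2\tau^2}{\alpha}\right)^d\left(\sum_l\widehat G_{ll}(b)^{d/2}\right)^2 .$$
For i.i.d. data, $T_d(b)$ is unbiased for $|\mathbb E[g(b)]|_d^d$. Up to scaling, the first term of $V_d$ is a plug-in estimate of its variance under (1.2). The second term allows for covariance that the sample has not revealed.

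**Definition 4.1.** *Let $r_1\triangleq13\sqrt{\ln(16L/\alpha)/n}$. The set $\widehat S_*$ consists of the vectors $b$ with $|J(b)|\le s$ such that*
$$\mathbb E_n[g_l(b)]^2\le r_1^2\,\widehat G_{ll}(b)\qquad\forall l\in[L],\tag{4.1}$$
$$T_d(b)^2\le\left(\frac{13d}{n\sqrt\alpha}\right)^dV_d(b)\qquad\forall d\le\ln L.\tag{4.2}$$

Constraint (4.1) defines the SNIV set of GRT, with a different constant.

**Theorem 4.1.** *Let $M\triangleq(2\gamma)^{2/(p-2)}$. If $L\le(\alpha/4)\exp(n/(16M))$, then $\widehat S_*$ is honest.*

The statistic $T_d(b)$ is a sum of elementary symmetric polynomials and can be evaluated in $O(nLd)$ operations. For $K=1$, $\widehat S_*$ is obtained from the roots of univariate polynomials. The constants are conservative, and we make no claim about computation for large $K$.

**4.2. Accuracy Along a Direction.**

**Theorem 4.2.** *Let $A\ge1$, $L\le n^A$, and $n\ge n_0$. For every design in $\mathcal Q$ and every $\Delta\in\mathbb R^K$, with probability at least $1-\eta$,*
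$$\|t\Psi\Delta\|_*\le C\left(\sigma+|t|\sigma(\Delta)\right)\qquad\text{for all }t\text{ such that }\beta+t\Delta\in\widehat S_*.\tag{4.3}$$

For $K=1$, this bounds the whole confidence set.

**Remark 4.1.** If we only assume $\ln L\le n^{1/4}$, the proof gives (4.3) with $C(\ln L)^{5/2}$ in place of $C$.

**4.3. Accuracy in All Directions.** Split the sample into $B\triangleq\lceil C_0s\ln(KLn)\rceil$ blocks of size $\lfloor n/B\rfloor$, where $C_0$ is a large constant depending on $\eta$. Compute $\widehat S_*$ on each block with $\alpha/2$ in place of $\alpha$. Let $\widetilde S$ be the set of vectors that belong to at least half of these $B$ sets. This is the median-of-means device, which we analyze by a counting argument as in Depersin (2020).

**Theorem 4.3.** *Let $A\ge1$, $L\le n^A$, $s\ln(KLn)\le\sqrt n$, and $n\ge n_0$. Then $\widetilde S$ satisfies (2.1) for i.i.d. data. For every design in $\mathcal Q$, with probability at least $1-\eta$,*
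$$\|\Psi(b-\beta)\|_*\le\Lambda\left(\sigma+\sigma(b-\beta)\right)\quad\forall b\in\widetilde S,\qquad\Lambda\triangleq C\left(s\ln(KLn)\right)^{1-1/p}.$$

For a norm $F$ on $\mathbb R^K$, define the sensitivity
$$\kappa_F^*\triangleq\min\left\{\|\Psi\Delta\|_*:\ F(\Delta)=1,\ |J(\Delta)|\le2s\right\},$$
and write $\kappa_1^*$ when $F=|\cdot|_1$. For standardized regressors, $\sigma(b-\beta)\le\|\Psi(b-\beta)\|_*/\kappa_1^*$. Theorem 4.3 then gives a bound of the same form as those in GRT:
$$F(b-\beta)\le\frac{\Lambda\sigma}{\kappa_F^*}\left(1-\frac{\Lambda}{\kappa_1^*}\right)_+^{-1}\qquad\forall b\in\widetilde S .$$
We do not claim that the dependence of $\Lambda$ on $s$ is sharp.

## 5. The Optimal Norm

**5.1. Main Result.** The next definition formalizes the requirement that a norm can replace the left-hand side of (1.4).

**Definition 5.1.** *A norm $\|\cdot\|$ on $\mathbb R^L$ is attainable if there is an honest set $\widehat S$ such that, for every design in $\mathcal Q$ and every $\Delta$, with probability at least $1/2$,*
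$$\|t\Psi\Delta\|\le\sigma+|t|\sigma(\Delta)\qquad\text{for all }t\text{ such that }\beta+t\Delta\in\widehat S .$$

**Theorem 5.1.** *Let $\alpha\le1/4$, $A\ge1$, $L\le n^A$, and $n\ge n_0$. For all $K$ and $s$:*

*(i) the norm $C^{-1}\|\cdot\|_*$ is attainable;*

*(ii) every attainable symmetric norm satisfies $\|\cdot\|\le C\|\cdot\|_*$.*

Thus a single confidence set is, up to constants, at least as good as every guarantee that can be expressed through a symmetric norm. Part (ii) allows the competing procedure to be tailored to its norm.

**5.2. Thresholds for Bounded Confidence Sets.** Let $K=1$. Denote by $\mathcal Q(k,a)$ the designs in $\mathcal Q$ with $\mathbb E[X^2]=1$ in which at least $k$ instruments satisfy $|\Psi_l|\ge a$. Define $a_*>0$ by
$$na_*^2\triangleq\min_d\ \max\left(d\left(\frac{\sqrt L}{k}\right)^{2/d},\ \tau^2\left(\frac Lk\right)^{2/d}\right).\tag{5.1}$$

**Corollary 5.1.** *Let $A\ge1$, $L\le n^A$, $n\ge n_0$, and $k\in[L]$.*

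*(i) If $a\le ca_*$, every honest set is unbounded with probability at least $1-\alpha-\eta$ at some design in $\mathcal Q(k,a)$.*

*(ii) If $a\ge Ca_*$, then at every design in $\mathcal Q(k,a)$, with probability at least $1-\eta$, all $b\in\widehat S_*$ satisfy $|b-\beta|\le C\sigma a_*/a$.*

If $k\le L^{1/2-\delta}$ for a fixed $\delta>0$, then $a_*$ is of order $r$, and the threshold given by the $\ell_\infty$-norm is optimal.

If $k\ge\sqrt L$, the first term in (5.1) increases with $d$ and the second does not. Up to constants, the minimum is reached at a positive even integer adjacent to $\ln L/(2\ln(1/\tau))$. Table 1 lists the first three regimes.

**Table 1.** Order of the critical concentration parameter $kna_*^2$ for $\sqrt L\le k\le L$, where $\tau^2=n^{2/p-1}$.

| Range of $L$ | $p=3$ | $p=4$ | $kna_*^2$ |
|---|---|---|---|
| $L\le\tau^{-4}$ | $L\le n^{2/3}$ | $L\le n$ | $\sqrt L$ |
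| $\tau^{-4}\le L\le\tau^{-8}$ | $n^{2/3}\le L\le n^{4/3}$ | $n\le L\le n^2$ | $\min(\tau^2L,\ k^{1/2}L^{1/4})$ |
| $\tau^{-8}\le L\le\tau^{-12}$ | $n^{4/3}\le L\le n^2$ | $n^2\le L\le n^3$ | $\min(\tau^2\sqrt{kL},\ k^{2/3}L^{1/6})$ |

For $k=L$, the threshold is $\max(\sqrt L,\tau^2L)$. If moreover $L\ge\tau^{-4}$, then $a_*$ is of order $\epsilon_n$, so the scale $\epsilon_n$ in (3.1) is attained.

For an intermediate case, take $p=3$, $L=n^{4/3}$, and $k=n$. The $\ell_\infty$-norm asks for a concentration parameter of order $n\ln n$, and the term $d=2$ asks for $n$. The lower bound $\sqrt L$ equals $n^{2/3}$. The true threshold is $n^{5/6}$, and it is attained by $T_4$.

No order can be dropped from $\|\cdot\|_*$. Fix $d$ and take $L\asymp\tau^{-2d}$ and $k\asymp L^{3/4}$. The term of order $d$ in (5.1) is of order $\tau$. A term of order $d'>d$ is at least of order $\tau^{d/d'}$, and a term of order $d'<d$ is at least of order $\tau^{2-d/d'}$. Both exceed $\tau$ by a power of $n$.

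**Remark 5.1.** The lower bounds use the fact that (1.2) is unconditional and that (1.3) is imposed coordinate by coordinate. We do not claim them under symmetry (Scenarios 1 and 3 of GRT), under their Scenario 5 or Assumption 3.1, or under $\mathbb E[u_i|z_i]=0$. In particular, they do not conflict with Mikusheva and Sun (2022).

## Appendix

**A.1. Some Known Facts.** Besides the inequalities of Hoeffding, Chernoff, Bernstein, and Pinsker, we use the following.

(F1) If $\xi_i$ are independent and centered and $q\in[1,2]$, then $\mathbb E|\sum_i\xi_i|^q\le2\sum_i\mathbb E|\xi_i|^q$ (von Bahr and Esseen (1965)).

(F2) If $0\preceq A_k\preceq B_k$ for $k\in[j]$, then $0\preceq A_1\circ\dots\circ A_j\preceq B_1\circ\dots\circ B_j$, by the Schur product theorem. In particular, $0\preceq A_1\preceq B_1$ implies $|A_1|_d\le|B_1|_d$.

(F3) A polynomial $R$ of degree at most 4 in jointly Gaussian variables satisfies $\|R\|_q\le q^2\|R\|_2$ for $q\ge2$ (Janson (1997), Theorem 5.10).

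(F4) Let $\varphi$ be the standard normal density. If $\vartheta_0,\vartheta_1$ are bounded random variables and $f_k(x)=\mathbb E[\varphi(x-\vartheta_k)]$, then
$$\int\frac{(f_1-f_0)^2}{\varphi}=\sum_{j\ge1}\frac{(\mathbb E[\vartheta_1^j]-\mathbb E[\vartheta_0^j])^2}{j!}.$$
This follows from $\int\varphi(x-a)\varphi(x-a')/\varphi(x)\,dx=e^{aa'}$.

(F5) A family of $N\ge s$ polynomials of degree at most $k$ in $s$ variables takes at most $(50kN)^s$ sign patterns (Matoušek (2002), Theorem 6.2.1).

(F6) Suppose that a class of events picks out at most $H$ subsets of any $B$ points. For $B$ i.i.d. points, the largest deviation between frequencies and probabilities exceeds $t$ with probability at most $8He^{-Bt^2/32}$ (Devroye, Györfi, and Lugosi (1996), Theorem 12.5).

**A.2. Proofs.**

**Proof of Theorem 3.1.** Choose $\eta'\in(0,\eta]$ with $\gamma(1-\eta')^{p/2}>\gamma_0$. Then choose $c>0$ such that
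$$\gamma_0+c^p(\eta')^{1-p}\le\gamma(1-\eta')^{p/2}.$$
Let $\mu=\mathbb E[g(b)]$ and $\sigma_l=\|g_l(b)\|_2$ under $Q$, and set $\omega=\eta'/n$. Consider a point with $z=-(1-\omega)\mu/\omega$ and $y=x^\top b+1$. Its component $x$ is arbitrary, so regressors that are their own instruments can be accommodated. Let $Q'$ be the mixture of $Q$ and this point, with weights $1-\omega$ and $\omega$.

Under $Q'$, $g(b)$ is centered and $\mathbb E[g_l(b)^2]\ge(1-\eta')\sigma_l^2$. Since $n^{p-1}\epsilon_n^p=1$,
$$\mathbb E[|g_l(b)|^p]\le\gamma_0\sigma_l^p+\omega^{1-p}|\mu_l|^p\le\left(\gamma_0+c^p(\eta')^{1-p}\right)\sigma_l^p\le\gamma\,\mathbb E[g_l(b)^2]^{p/2}.$$
Hence $b\in\mathcal B_s(Q'^n)$ and $Q'^n(b\in\widehat S)\ge1-\alpha$. The total variation distance between $Q^n$ and $Q'^n$ is at most $n\omega\le\eta$. ∎

**Proof of Corollary 3.1.** Let $N_1,N_2$ be jointly Gaussian standard variables with correlation $\varrho$. Then $\|N_1N_2\|_2\ge1$. The ratio $\|N_1N_2\|_p^p/\|N_1N_2\|_2^p$ is continuous in $\varrho$ and equals $\gamma_p$ at zero. Apply Theorem 3.1 with $\gamma_0=(\gamma+\gamma_p)/2$. We obtain $c_1>0$ such that, for every Gaussian design and every $b$ with $|J(b)|\le s$,
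$$|\Psi(b-\beta)|_\infty\le c_1\epsilon_n\|Y-X^\top b\|_2\quad\Longrightarrow\quad Q^n(b\in\widehat S)\ge1-\alpha-\eta.\tag{A.1}$$

Take $b=\beta+t\Delta$, with the sign of $t$ chosen so that $t\,\mathbb E[UX^\top\Delta]\le0$. Then $\|Y-X^\top b\|_2\ge(\sigma+|t|\sigma(\Delta))/\sqrt2$. With $c=c_1/\sqrt2$, the premise of (A.1) holds if
$$|t|\left(|\Psi\Delta|_\infty-c\,\epsilon_n\sigma(\Delta)\right)\le c\,\epsilon_n\sigma .$$
If the bracket is positive, take the largest such $|t|$. Otherwise, take a sequence $|t_j|\to\infty$ and use $\mathbb P(\limsup_jE_j)\ge\limsup_j\mathbb P(E_j)$. ∎

**Proof of Theorem 3.2.** It suffices to prove the result with $4\eta$ in place of $\eta$. Fix $m\ge2$ with $\sum_{j\ge1}e^{-mj/8}\le\eta$. Let $c_0\le\min(c_1/2,1/6)$ be a small constant, with $c_1$ from (A.1), and set $c=c_0/(5\sqrt m)$.

The sequence $\sqrt{d/n}\,L^{-1/(2d)}$ increases to infinity. Let $D$ be the largest $d$ for which it is at most $\epsilon_n$, and set $D=0$ if there is none. Let $h=c_0\rho_2/\sqrt L$. Then
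$$Lh^d\le(c_0\rho_d)^d\ \text{ for all }d,\quad\text{with equality if }d\le\max(D,2).\tag{A.2}$$

*Step 1: two priors.* Define the measure
$$\lambda=\frac mL\sum_{l:\,|\pi_l|>h}\delta_{|\pi_l|}.$$
Since $|\pi|_d\le c\rho_d$,
$$\int t^d\,\lambda(dt)\le5^{-d}(c_0\rho_d)^d/L\qquad\text{for all }d.\tag{A.3}$$
By (A.2) with $d=2$, the total mass $\omega$ of $\lambda$ is at most $1/25$. Let $\nu$ be the distribution of $h\sqrt V$, where $V$ is uniform on $[1,4]$. Set $\nu_1=(1-\omega)\nu+\lambda$.

If $D=0$, set $\nu_0=\delta_0$. Otherwise $h=c_0\epsilon_n$, and we proceed as follows. Let $P_j$ be the Legendre polynomials and $q_j(t)=P_j((2t^2/h^2-5)/3)$. The $q_j$ are orthogonal in $L^2(\nu)$, have squared norm $1/(2j+1)$, and are bounded by 1 on $[h,2h]$. Since $|P_j(x)|\le(2x)^j$ for $x\ge1$, we have $|q_j(t)|\le(2t^2/h^2)^j$ for all $t\ge h$. By (A.2) and (A.3), $|\int q_j\,d\lambda|\le(2/25)^j$ for $1\le j\le D/2$. Because $\sum_{j\ge1}(2j+1)(2/25)^j<1$,
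$$\nu_0=\left(1+\sum_{j=1}^{D/2}(2j+1)\Big(\int q_j\,d\lambda\Big)q_j\right)\nu$$
is a probability measure. It gives the same integral as $\nu_1$ to $q_0,\dots,q_{D/2}$.

In both cases, $\nu_0$ is supported in $[0,2c_0\epsilon_n]$, and $\nu_0$ and $\nu_1$ have the same even moments up to order $D$. For $d>D$, we have $\rho_d^d=(d/n)^{d/2}\sqrt L$. Thus (A.2) and (A.3) give, for $k\in\{0,1\}$,
$$0\le\int t^d\,\nu_k(dt)\le(2h)^d+\int t^d\,\lambda(dt)\le\frac{(3c_0)^d(d/n)^{d/2}}{\sqrt L}.\tag{A.4}$$
Under prior $k$, the $\theta_l$ are i.i.d. and symmetric, and $|\theta_l|$ has distribution $\nu_k$. Let $\overline Q_k$ be the corresponding mixture of the $Q_\theta^n$.

*Step 2: the mixtures are close.* The regressors and outcomes have the same distribution under both mixtures. Condition on them and set $R=(\sum_ix_{1i}^2)^{1/2}$. With probability at least $1-\eta$, we have $R^2\le n/\eta$, which we now assume.

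The $L$ vectors $(z_{li})_{i\in[n]}$ are conditionally independent. Each consists of the projection $\sum_ix_{1i}z_{li}/R\sim\mathcal N(R\theta_l,1)$ and of an independent part whose distribution does not involve $\theta$. Let $f_k$ be the density of the projection under prior $k$. By symmetry of the prior, and since $\epsilon_n\le n^{-1/2}$,
$$\frac{f_0(x)}{\varphi(x)}=\int\cosh(xRt)\,e^{-R^2t^2/2}\,\nu_0(dt)\ge e^{-2c_0^2/\eta}\ge\frac12$$
for small $c_0$. Odd moments vanish under both priors. By (F4), (A.4), and $d^d\le e^dd!$,
$$\int\frac{(f_1-f_0)^2}{f_0}\le\frac2L\sum_{d>D}\left(\frac{9ec_0^2}{\eta}\right)^d\le\frac{2\eta^2}{L}$$
for small $c_0$. The conditional Kullback–Leibler divergence between the mixtures is therefore at most $2\eta^2$. By Pinsker's inequality, the total variation distance between $\overline Q_0$ and $\overline Q_1$ is at most $2\eta$.

*Step 3: domination.* Order the entries so that $|\pi_1|\ge\dots\ge|\pi_L|$. Under prior 1, all $|\theta_l|$ are at least $h$, so only the indices $j$ with $|\pi_j|>h$ need checking. For such $j$, the number of $l$ with $|\theta_l|\ge|\pi_j|$ is binomial with mean at least $mj$. It is smaller than $j$ with probability at most $e^{-mj/8}$. Hence $\theta$ dominates $\pi$ with prior probability at least $1-\eta$.

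By (A.2) and Section 2.4, $|\theta|_\infty\le\max(2h,|\pi|_\infty)\le6c_0r\le n^{-1/4}$. Since $\mathbb E[ZZ^\top]=I_L+\theta\theta^\top$, we have $Q_\theta\in\mathcal Q$.

*Step 4: conclusion.* Let $E$ be the event that $je_1\in\widehat S$ for infinitely many positive integers $j$. Under prior 0, $|\theta|_\infty\le c_1\epsilon_n$, so (A.1) applies to every $b=je_1$. Thus $\overline Q_0(E)\ge1-\alpha-\eta$. By Step 2, $\overline Q_1(E)\ge1-\alpha-3\eta$. By Step 3, some $\theta$ which dominates $\pi$ has $Q_\theta\in\mathcal Q$ and $Q_\theta^n(E)\ge1-\alpha-4\eta$. ∎

**Proof of Theorem 4.1.** Take $b\in\mathcal B_s(\mathbb P)$ and omit it from the notation. Let $G_i=\mathbb E[g_ig_i^\top]$, $G=n^{-1}\sum_iG_i$, and $\sigma_l^2=G_{ll}$. Coordinates with $\sigma_l=0$ vanish almost surely and can be ignored. Each of the four steps excludes an event of probability at most $\alpha/4$.

*Step 1: variances.* By (1.3),
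$$\mathbb E[\min(g_l^2,M\sigma_l^2)]\ge(1-\gamma M^{1-p/2})\sigma_l^2=\sigma_l^2/2 .$$
The Chernoff bound for variables in $[0,M\sigma_l^2]$ gives $\mathbb P(\widehat G_{ll}<\sigma_l^2/4)\le e^{-n/(16M)}$. We may thus assume that $\sigma_l^2\le4\widehat G_{ll}$ for all $l$.

*Step 2: constraint (4.1).* Let $\xi=(g_{li})_{i\in[n]}$, let $\xi'$ be an independent copy, and set $x=\sqrt{2\ln(16L/\alpha)}$. The entries of $\xi-\xi'$ are independent and symmetric. Hoeffding's inequality, conditional on their absolute values, gives
$$\mathbb P\left(\Big|\sum_i(\xi_i-\xi_i')\Big|>x|\xi-\xi'|_2\right)\le2e^{-x^2/2}.$$
With probability at least $1/2$, both $|\sum_i\xi_i'|$ and $|\xi'|_2$ are at most $2\sqrt n\sigma_l$. By independence,
$$\mathbb P\left(\Big|\sum_i\xi_i\Big|>x|\xi|_2+2(x+1)\sqrt n\sigma_l\right)\le4e^{-x^2/2}=\frac{\alpha}{4L}.$$
With Step 1, we obtain $|\mathbb E_n[g_l]|\le9x(\widehat G_{ll}/n)^{1/2}$ for all $l$. This implies (4.1).

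*Step 3: covariances.* By (F1) with $q=p/2$, the Cauchy–Schwarz inequality, and (1.3),
$$\mathbb E|\widehat G_{ll'}-G_{ll'}|\le\left(8\gamma n^{1-p/2}\right)^{2/p}\sigma_l\sigma_{l'}\le8\gamma\tau^2\sigma_l\sigma_{l'} .$$
Call the pair $(l,l')$ bad for $d$ if $|\widehat G_{ll'}-G_{ll'}|>32\gamma d^2\tau^2\sigma_l\sigma_{l'}/\alpha$. Each pair is bad with probability at most $\alpha/(4d^2)$. By Markov's inequality, the bad pairs carry more than half of $\sum_{l,l'}G_{ll'}^d$ with probability at most $\alpha/(2d^2)$. The sum of these probabilities over even $d$ is less than $\alpha/4$. Outside these events, Step 1 gives, for all $d$,
$$|G|_d^d\le2\sum_{l,l'}\left(|\widehat G_{ll'}|+\frac{128\gamma d^2\tau^2}{\alpha}\sqrt{\widehat G_{ll}\widehat G_{l'l'}}\right)^d\le2^dV_d.\tag{A.5}$$

*Step 4: constraint (4.2).* Distinct sets $I$ contribute uncorrelated terms to $T_d$. Hence
$$\mathbb E[T_d^2]=\binom nd^{-2}\sum_{i_1<\dots<i_d}\mathbf 1^\top(G_{i_1}\circ\dots\circ G_{i_d})\mathbf 1 .$$
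The same sum taken over all of $[n]^d$ equals $n^d|G|_d^d$, and its terms are nonnegative by (F2). Therefore
$$\mathbb E[T_d^2]\le\left(\frac dn\right)^{2d}\frac{n^d}{d!}|G|_d^d\le\left(\frac{ed}{n}\right)^d|G|_d^d .$$
We have $\sum_d(\alpha/5)^{d/2}\le\alpha/4$. By Markov's inequality, we may assume that $T_d^2\le(5/\alpha)^{d/2}(ed/n)^d|G|_d^d$ for all $d\le\ln L$. Together with (A.5) and $2e\sqrt5<13$, this gives (4.2). ∎

**Proof of Theorem 4.2.** Until the last step, we only use $\ln L\le n^{1/4}$. If $\sigma(\Delta)=0$, then $\Psi\Delta=0$ and there is nothing to prove. Otherwise, set
$$w_{0i}=u_i/\sigma,\qquad w_{1i}=x_i^\top\Delta/\sigma(\Delta),\qquad\pi=\mathbb E[ZW_1],\qquad\Sigma=\mathbb E[ZZ^\top].$$
Constraints (4.1)–(4.2) are unchanged when all $g_i$ are divided by $\sigma+|t|\sigma(\Delta)$. We can thus work with
$$g_i=z_i(v_0w_{0i}+v_1w_{1i}),\qquad|v_0|+|v_1|=1,\qquad\mu=\mathbb E[g]=v_1\pi=\frac{-t\Psi\Delta}{\sigma+|t|\sigma(\Delta)}.$$
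We must show that every $v$ satisfying (4.1)–(4.2) has $\|\mu\|_*\le C$. The events below do not depend on $v$, and the constants do not depend on $d$.

Let $W$ be centered and jointly Gaussian with $Z$, with variance at most 1, and let $\psi=\mathbb E[ZW]$. Then $\mathbb E[ZZ^\top W^2]=\mathbb E[W^2]\Sigma+2\psi\psi^\top$ and $\psi\psi^\top\preceq\Sigma$. Hence
$$0\preceq\mathbb E[ZZ^\top W^2]\preceq3\Sigma,\qquad\mathrm{Cov}(ZW)\preceq2\Sigma.\tag{A.6}$$

*Step 1: critical values.* For $a,a'\in\{0,1\}$, (F3) gives
$$\big\|(\mathbb E_n-\mathbb E)[Z_lZ_{l'}W_aW_{a'}]\big\|_q\le Cq^2/\sqrt n .$$
Apply Markov's inequality with $q=2\ln L$ to the diagonal entries, and with $q=d$ to the $\ell_d$-norm of the matrix. Apply Bernstein's inequality to the products $Z_lW_a$. With probability at least $1-\eta/2$, for all $v$ and $d$,
$$\max_l\widehat G_{ll}\le C,\qquad\big|\widehat G-\mathbb E[gg^\top]\big|_d\le\frac{Cd^2L^{2/d}}{\sqrt n},\qquad|\mathbb E_n[g]-\mu|_\infty\le Cr .$$
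By (A.6) and (F2), $|\mathbb E[gg^\top]|_d\le3|\Sigma|_d\le3(L^{1/d}+L^{2/d}/\sqrt n)$. Since $p\le4$, we have $n^{-1/2}\le\tau^2$, and thus
$$V_d^{1/d}\le C\left(L^{1/d}+d^2\tau^2L^{2/d}\right).$$
Set $\overline\rho_d=\max(\rho_d,\,d^{5/2}\epsilon_nL^{1/d})$. Every $v$ satisfying (4.1)–(4.2) then has
$$|\mu|_\infty\le Cr,\qquad|T_d|\le(C\overline\rho_d)^d\quad\forall d\le\ln L.\tag{A.7}$$

*Step 2: fluctuations of $T_d$.* Let $\xi_i^a=z_iw_{ai}-\mathbb E[ZW_a]$. For $d\le\ln L$, $j\in[d]$, and $a\in\{0,1\}^j$, let $H_{d,j,a}$ be the average, over all $j$-tuples of distinct indices, of
$$\sum_l\pi_l^{d-j}\,\xi_{li_1}^{a_1}\cdots\xi_{li_j}^{a_j}.$$
Expanding $g_i=\mu+v_0\xi_i^0+v_1\xi_i^1$ gives
$$T_d=|\mu|_d^d+\sum_{j=1}^d\binom dj v_1^{d-j}\sum_{a\in\{0,1\}^j}v_{a_1}\cdots v_{a_j}H_{d,j,a}.$$
Tuples with different underlying sets contribute uncorrelated terms. By (A.6), (F2), and the definition of $\mathcal Q$,
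$$\mathbb E[H_{d,j,a}^2]\le\binom nj^{-1}2^j(\pi^{d-j})^\top\Sigma^{\circ j}\pi^{d-j}\le\left(\frac{4d}{n}\right)^j\left(|\pi^{d-j}|_2^2+n^{-j/2}|\pi^{d-j}|_1^2\right).$$
By Chebyshev's inequality and a union bound, with probability at least $1-\eta/2$, we have $|H_{d,j,a}|\le2^jd\,\eta^{-1/2}\|H_{d,j,a}\|_2$ for all $d,j,a$. Set $\delta=4\sqrt{d/n}$. Since $\sum_a|v_{a_1}\cdots v_{a_j}|=1$, we obtain, for all $v$,
$$\left|T_d-|\mu|_d^d\right|\le Cd\sum_{j=1}^d\binom dj\delta^j\left(|\mu^{d-j}|_2+n^{-j/4}|\mu^{d-j}|_1\right).\tag{A.8}$$

*Step 3: comparison.* Let $v$ satisfy (4.1)–(4.2), let $d\le\ln L$, and suppose that $R\triangleq|\mu|_d/\overline\rho_d\ge4$. From $\delta^j|\mu_l|^{d-j}\le\delta^d+|\mu_l|^d$, we get
$$\delta^j|\mu^{d-j}|_2\le\delta^d\sqrt L+|\mu|_{2d}^d\le(4\rho_d)^d+\left(|\mu|_\infty|\mu|_d\right)^{d/2}.$$
By (A.7), $|\mu|_\infty\le Cr\le C\rho_d$. The terms with $|\mu^{d-j}|_2$ in (A.8) therefore contribute at most $(C/R)^{d/2}|\mu|_d^d$.

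Next, Hölder's inequality gives $|\mu^{d-j}|_1\le L^{j/d}|\mu|_d^{d-j}$. Since $n^{-3/4}\le\epsilon_n$,
$$\frac{d\,\delta\,n^{-1/4}L^{1/d}}{|\mu|_d}\le\frac{4}{dR}.$$
Using $\binom dj\le d^j$, the remaining terms in (A.8) contribute at most
$$Cd\,|\mu|_d^d\sum_{j\ge1}\left(\frac4{dR}\right)^j\le\frac CR|\mu|_d^d .$$
Combining these bounds with (A.7) and dividing by $|\mu|_d^d$ yields
$$1\le(C/R)^d+(C/R)^{d/2}+C/R .$$
Hence $R$ is bounded independently of $d$, that is, $|\mu|_d\le C\overline\rho_d$ for $d\le\ln L$. For $d>\ln L$, (A.7) gives $|\mu|_d\le e|\mu|_\infty\le C\rho_d$. Since $\overline\rho_d\le d^{5/2}\rho_d$, this proves Remark 4.1.

*Step 4: polynomial $L$.* It remains to show that $\overline\rho_d\le C\rho_d$ for $d\le\ln L\le A\ln n$. This is clear for $d\le2Ap/(p-2)$. For larger $d$, we have $L^{1/(2d)}\le\tau^{-1/2}$, so
$$d^{5/2}\epsilon_nL^{1/d}\le(A\ln n)^{5/2}\tau^{1/2}\rho_d\le C\rho_d ,$$
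because $\tau$ is a negative power of $n$. ∎

**Proof of Theorem 4.3.** Let $n'=\lfloor n/B\rfloor$. For $n\ge n_0$, we have $n'\ge n^{1/3}$ and $L\le(n')^{3A}$, so Theorems 4.1 and 4.2 apply to each block. For i.i.d. data and $b\in\mathcal B_s(\mathbb P)$, the expected fraction of blocks that exclude $b$ is at most $\alpha/2$. Coverage follows from Markov's inequality.

Now take a design in $\mathcal Q$. It also belongs to the class defined with $n'$ in place of $n$. Let $\|\cdot\|_*'$ be the norm defined with $n'$. Call $b$ distant if $|J(b)|\le s$ and
$$\|\Psi(b-\beta)\|_*'>C\left(\sigma+\sigma(b-\beta)\right).$$
By Theorem 4.2 with $\eta=1/4$, a block accepts a given distant $b$ with probability at most $1/4$.

Fix any $B$ blocks of data and a set of $s$ indices containing the support of $b$. Which blocks accept $b$ is determined by the signs of at most $2BL$ polynomials of degree at most $2\ln L$ in $s$ variables. By (F5), as $b$ ranges over all $s$-sparse vectors, there are at most
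$$H=(200\,KBL\ln L)^s$$
acceptance patterns. Since $B\le n$, we have $\ln H\le C's\ln(KLn)$ for an absolute constant $C'$.

Apply (F6) with $t=1/5$, and take $C_0$ large enough that $8He^{-B/800}\le\eta$. With probability at least $1-\eta$, every distant $b$ is accepted by a fraction at most $1/4+1/5<1/2$ of the blocks, so it is not in $\widetilde S$. We conclude with
$$\|\cdot\|_*\le(n/n')^{1-1/p}\|\cdot\|_*'\le(2B)^{1-1/p}\|\cdot\|_*' .\qquad∎$$

**Proof of Theorem 5.1.** Part (i) follows from Theorem 4.1 and Theorem 4.2 with $\eta=1/2$.

For part (ii), let $\widehat S$ attain the symmetric norm $\|\cdot\|$. Let $c$ be the constant of Theorem 3.2 for $\eta=1/5$, and take $\pi$ with $\|\pi\|_*=c$. That theorem gives $\theta$ dominating $\pi$ such that $Q_\theta\in\mathcal Q$ and $\widehat S$ is unbounded along $e_1$ with probability greater than $1/2$. This event intersects the event of Definition 5.1 for $\Delta=e_1$. Hence $t\|\theta\|\le1+t$ for arbitrarily large $t$, and
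$$\|\pi\|\le\|\theta\|\le1=\|\pi\|_*/c .$$
The result follows by homogeneity. ∎

**Proof of Corollary 5.1.** Let $\pi$ have $k$ entries equal to $a$ and all others equal to zero. Then $\|\pi\|_*=a/a_*$, and part (i) follows from Theorem 3.2. At a design in $\mathcal Q(k,a)$, $\Psi$ dominates $\pi$. Theorem 4.2 gives $|b-\beta|\,a/a_*\le C(\sigma+|b-\beta|)$ for all $b\in\widehat S_*$. Part (ii) follows when $a\ge2Ca_*$. ∎
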